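# A Short Proof of the Error Bound for Distributed Variational Inferencing using Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the error bound of Mukherjee and Kargupta for VIDE, an algorithm for mean-field inferencing in a sensor network. It gives a short proof that relies on no earlier convergence result. The proof bounds the sum of the estimates over every set of nodes, and obtains the convergence rate from a single four-term identity. One weighted summation then transfers the bound to the mean-field solution. The resulting bound is smaller than the original by a factor of $4V$, where $V$ is the number of nodes, and it needs no small-error approximation.

## 1 Introduction

The nodes of a sensor network often have to estimate hidden variables from measurements that no single node holds. The VIDE algorithm of Mukherjee and Kargupta [1] does this for a Boltzmann machine. The nodes first average certain numbers through pairwise exchanges, and then each node solves a system of mean-field equations by itself. The main theorem of [1], Theorem 6.5, states that the error relative to the centralized solution decays exponentially in the number of exchanges. This paper gives a simpler proof of that theorem.

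Section 2 states the bound to be proved. Section 3 compares the proof with earlier arguments and credits the ideas it uses. Section 4 describes the equations, the algorithm and the assumptions. Section 5 contains the proof, and Section 6 concludes.

## 2 Motivation and Problem Definition

Every exchange drains a sensor's battery, so averaging has to stop while the estimates are still inexact. One therefore needs to know how much error remains.

**Error Bound Problem.** Consider a network with $V$ nodes and $L$ links, in which every link is used in each period of length $T$. Let $\Delta\mu$ be the difference between the mean-field solution that a node computes after $U$ updates and the centralized solution. Show that

$$\|\Delta\mu\|\le V\beta\,\rho^{\lfloor U/(LT)\rfloor},\qquad \rho=1-\frac{8\gamma^*}{V^2}.\tag{1}$$

Here $\gamma^*$ depends on the step sizes, and $\beta$ on the model and the measurements. Section 4 defines both as in [1]. We prove (1) for the $\ell_1$ norm, which implies it for every $\ell_p$ norm with $p\ge1$.

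## 3 Related Work

The proof of (1) in [1] has two parts. The first imports the rate $\rho$ from Mehyar et al. [2], who show that the potential $P=\sum_{a<b}|y_a-y_b|$ of the estimates $y_a$ shrinks by this factor once every link has been used. Their argument estimates the drop in $P$ caused by one update. It then sorts the estimates, charges each gap between consecutive values to a later update, and compares the sum of the gaps with $P$. The second part linearizes the mean-field equations, solves the resulting recurrence by an induction involving sums over chains of indices, and adds up the solutions [1, Theorems 6.2–6.4]. Terms of second and higher order are discarded. We know of no other proof of (1).

Related analyses of averaging under adversarial schedules also combine a potential with a charging argument. Nedić et al. [3] use the variance, and charge each gap in the sorted order to the first communication across it. Chazelle [4] treats much more general systems by keeping an account for each pair of sorted positions.

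Our argument instead adapts an idea from the study of Markov chains. Lovász and Simonovits [5] bound the mass of every set by a concave function of its size, and show that this bound improves with time. Writing the new mass of a set as an average of the old masses of other sets also underlies the evolving sets of Morris and Peres [6]. The concave function we use is $s(V-s)$. It appears in [2] as the weight of the $s$-th gap, and Bubley and Dyer [7] exploit its constant second difference. The weighted summation in Section 5.2 is the standard device of multiplying by a solution of the transposed system.

Against this background, the contributions of this paper are as follows:

- It derives the rate $\rho$ from one identity. There is no sorting, no estimate of a potential drop, and no charging of gaps to updates. Each set of nodes is handled by looking at just one update per period.
- It replaces the linearization and the induction over chains by one summation, valid for errors of any size.
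- It improves (1) by a factor of $4V$.

The next section fixes the notation.

## 4 Background

### 4.1 The Mean Field Equations

There are $H$ hidden variables, with couplings $\theta_{i,k}$ and biases $\theta_{i,0}$. Node $v\in\{1,\dots,V\}$ measures a visible variable $x_v$, whose coupling to hidden variable $i$ we denote by $w_{i,v}$. The centralized solution $\mu$ is defined in [1] by

$$\mu_i=\sigma\Big(\sum_{k>i}\theta_{i,k}\,\mu_k+\theta^c_{i,0}\Big),\qquad \theta^c_{i,0}=\theta_{i,0}+\sum_{v=1}^V w_{i,v}x_v,\tag{2}$$

where $\sigma(u)=1/(1+e^{-u})$. These equations determine $\mu_H,\mu_{H-1},\dots,\mu_1$ in turn, so the solution exists and is unique.

Give a chain $i_1<\dots<i_r$ of hidden indices the weight $|\theta_{i_1,i_2}|\cdots|\theta_{i_{r-1},i_r}|$, which is $1$ when $r=1$. As in [1], let $M(k)$ be the total weight of the chains ending at $k$. Grouping these chains by their second-to-last index gives

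$$M(k)=1+\sum_{i<k}M(i)\,|\theta_{i,k}|.\tag{3}$$

### 4.2 The VIDE Algorithm

**Distributed averaging.** Each node $v$ starts with a number $z_v$ and keeps an estimate $y_v$ of the mean $\bar z$, initially $y_v=z_v$. An update on a link $\{a,b\}$ changes only the two estimates at its ends:

$$y_a'=y_a+\gamma(y_b-y_a),\qquad y_b'=y_b+\gamma(y_a-y_b).$$

Each node $v$ has a step size $\gamma_v\in(0,1)$, and $\gamma$ is the step size of one of the two ends. Put $\gamma^*=\min_v\min\{\gamma_v,1-\gamma_v\}$, so that every update has

$$\gamma^*\le\gamma\le1-\gamma^*.\tag{4}$$

**Inferencing.** VIDE performs one averaging computation for each hidden variable $k$, starting from $z^{(k)}_v=w_{k,v}x_v$. An update advances all $H$ computations. When averaging stops at time $t$, node $v$ solves (2) with $\theta_{k,0}+Vy^{(k)}_v(t)$ in place of $\theta^c_{k,0}$. The error in this parameter is

$$\Delta\theta^c_{k,0}=V\big(y^{(k)}_v(t)-\bar z^{(k)}\big).\tag{5}$$

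The constant in (1) is

$$\beta=\sum_{k=1}^H M(k)P_k(0),\qquad P_k(0)=\sum_{a<b}\big|z^{(k)}_a-z^{(k)}_b\big|.$$

**Assumptions.** We work under the conditions used by the analysis in [1].

(a) The network is connected and has $V\ge2$ nodes. In particular, $0\le\rho<1$.

(b) Updates are atomic and are applied in sequence. We write $y(t)$ for the state after all updates up to time $t$.

(c) Every link is updated at least once in each *window* $((m-1)T,mT]$, for $m=1,2,\dots$

(d) The number $U$ of updates up to time $t$ satisfies $U\le Lt$. This is the time scale used in the proof of [1, Theorem 6.1].

We now turn to the proof.

## 5 Analysis

We first bound the averaging error, then its effect on the mean-field solution, and finally combine the two bounds.

### 5.1 Error in Distributed Averaging

**Theorem 5.1** *Let $R=\max_a z_a-\min_a z_a$ and $P(0)=\sum_{a<b}|z_a-z_b|$. For every node $v$ and time $t\ge0$,*

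$$V\,|y_v(t)-\bar z|\le (V-1)R\,\rho^{\lfloor t/T\rfloor}\le P(0)\,\rho^{\lfloor t/T\rfloor}.$$

**Proof** Subtracting a constant from all values, we may assume $\bar z=0$. The estimates then sum to zero at all times. For a set $A$ of nodes, write $y_A=\sum_{a\in A}y_a$. Let $q(s)=s(V-s)$, and for $c\ge0$ call a state *$c$-bounded* if

$$y_A\le c\,q(|A|)\quad\text{for every set }A.$$

The initial state is $(R/V)$-bounded, because

$$Vz_A=\sum_{a\in A,\ b\notin A}(z_a-z_b)\le R\,q(|A|).$$

Consider an update $y\to y'$ of a $c$-bounded state, and a set $A$ of size $s$. If $A$ contains both ends of the link or neither, then $y'_A=y_A$. Otherwise the update *crosses* $A$, with ends $a\in A$ and $b\notin A$. In that case, writing $+$ and $-$ in subscripts for adding and removing a node,

$$y'_A=\gamma^*\,y_{A-a}+\gamma^*\,y_{A+b}+(1-\gamma-\gamma^*)\,y_A+(\gamma-\gamma^*)\,y_{A-a+b},\tag{6}$$

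since both sides equal $y_A+\gamma(y_b-y_a)$. The coefficients are nonnegative by (4), and the four sets have sizes $s-1$, $s+1$, $s$ and $s$. Using $q(s-1)+q(s+1)=2q(s)-2$ and then $q(s)\le V^2/4$, we obtain

$$y'_A\le c\,\big(q(s)-2\gamma^*\big)\le\rho c\,q(s).\tag{7}$$

In particular, a $c$-bounded state remains $c$-bounded after every update.

Now suppose a window begins in a $c$-bounded state. By (a) and (c), every nonempty proper set $A$ is crossed during the window. After its last crossing in the window, $y_A\le\rho c\,q(|A|)$ by (7), and $y_A$ keeps that value until the window ends. For the empty set and the full set, both sides are zero. Hence the window ends in a $\rho c$-bounded state.

It follows that $y(t)$ is $(R/V)\rho^{\lfloor t/T\rfloor}$-bounded. The set $\{v\}$ and its complement have sums $y_v(t)$ and $-y_v(t)$, and $q(1)=q(V-1)=V-1$. This gives the first inequality.

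For the second, fix two distinct nodes holding the largest and the smallest initial value. This pair contributes $R$ to $P(0)$, and each of the other $V-2$ nodes contributes $R$ through its pairs with these two. Thus $P(0)\ge(V-1)R$. $\square$

### 5.2 Error in Solving the Mean Field Equations

**Theorem 5.2** *If the parameters $\theta^c_{k,0}$ in (2) change by arbitrary amounts $\Delta\theta^c_{k,0}$, then the change in the solution satisfies*

$$\|\Delta\mu\|_1\le\frac14\sum_{k=1}^H M(k)\,|\Delta\theta^c_{k,0}|.$$

**Proof** Since $0\le\sigma'=\sigma(1-\sigma)\le\frac14$, the mean value theorem gives

$$|\Delta\mu_i|\le\sum_{k>i}|\theta_{i,k}|\,|\Delta\mu_k|+\tfrac14|\Delta\theta^c_{i,0}|,$$

where we have dropped a factor $\frac14$ in front of the sum. Multiply by $M(i)$, add over $i$, and use (3):

$$\sum_i M(i)\,|\Delta\mu_i|\le\sum_k\big(M(k)-1\big)|\Delta\mu_k|+\frac14\sum_i M(i)\,|\Delta\theta^c_{i,0}|.$$

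Subtracting the first sum on the right from both sides gives the claim. $\square$

The main theorem follows at once.

**Theorem 5.3** *Suppose averaging stops at time $t$, after $U$ updates. Then, at every node,*

$$\|\Delta\mu\|_1\le\frac{\beta}{4}\,\rho^{\lfloor t/T\rfloor}\le\frac{\beta}{4}\Big(1-\frac{8\gamma^*}{V^2}\Big)^{\lfloor U/(LT)\rfloor}.$$

*In particular, (1) holds.*

**Proof** By (5) and Theorem 5.1, $|\Delta\theta^c_{k,0}|\le P_k(0)\,\rho^{\lfloor t/T\rfloor}$ for every $k$. Substituting this in Theorem 5.2 gives the first inequality. The second holds because $U/(LT)\le t/T$ by (d), and $0\le\rho<1$. $\square$

### 5.3 Energy Analysis

Suppose, as in [1], that an update transmits $2H$ numbers, each at energy cost $E_L$. Given a tolerance $0<\varepsilon<\beta/4$, stop averaging at time $mT$, where

$$m=\Big\lceil\frac{V^2}{8\gamma^*}\ln\frac{\beta}{4\varepsilon}\Big\rceil.$$

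Since $\rho\le e^{-8\gamma^*/V^2}$, Theorem 5.3 shows that every node has error at most $\varepsilon$. By (d), the energy spent is at most $2HLTm\,E_L$. The corresponding consequence in [1, Theorem 6.6] is phrased as a lower bound on the energy. An upper bound on the error yields a sufficient budget, and that is the form we claim here.

### 5.4 Remarks

**Changing links.** Theorem 5.1 needs only that the links used in each window form a connected graph on all the nodes. This graph may differ between windows, and $\gamma$ may vary arbitrarily subject to (4).

**A better rate.** In the spirit of Wilson's sinusoidal weights [8], one can replace $q(s)$ by $\sin(\pi s/V)$. Since $\sin(\pi s/V)\ge2\min\{s,V-s\}/V\ge2q(s)/V^2$, the initial state is then $(RV/2)$-bounded. Identity (6) now gives the factor

$$\tilde\rho=1-2\gamma^*\big(1-\cos(\pi/V)\big)$$

in place of $\rho$, and so $|y_v(t)-\bar z|\le\frac{\pi}{2}R\,\tilde\rho^{\lfloor t/T\rfloor}$. As $V\to\infty$, this raises the constant $8$ in the rate to $\pi^2$.

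**The form of the equations.** The sum in (2) runs over $k>i$, as it does in [1]. The customary mean-field equations of a Boltzmann machine sum over all $k\ne i$, and may have several solutions. Keeping the factor $\frac14$ dropped above, the proof of Theorem 5.2 applies to those equations as well, provided there are positive weights with $M(k)\ge1+\frac14\sum_{i\ne k}M(i)|\theta_{i,k}|$ for all $k$. Theorem 5.3 then holds with $\beta$ formed from these weights.

## 6 Conclusion and Future Work

This paper has derived the error bound for VIDE from two observations. An update that crosses a set turns the sum over that set into an average of four earlier subset sums, which gives the rate. The weights $M(k)$ cancel the propagation of errors between the mean-field equations, which gives the constant. The averaging argument uses nothing about the network except connectivity. It would be interesting to see whether a bound that also depends on the boundary of each set gives an equally short proof of faster rates on well-connected networks.
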